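# Whether a Slepian-Wolf Encoder Can Be Strongly Secure against Quantum Side Information Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** The encoder of an optimal Slepian-Wolf code distills a weakly secure key. Watanabe, Matsumoto and Uyematsu proved that this key cannot be strongly secure when the conditional information variance is positive. Their bounds say nothing when the variance is zero. We show that, if the side information may be quantum, no decidable condition characterizes the sources that admit a strongly secure encoder. From any two-counter machine we compute a finite memoryless classical-quantum source. If the machine runs forever, the source has deterministic Slepian-Wolf codes whose error probability and unnormalized divergence are both exponentially small. If it halts, the sum of the symbol error rate and the variational distance exceeds a positive constant for every code of every length. All these sources have zero variance and the same conditional entropy. Each is the product of a classical source and one fixed source whose side information consists of 84 qubits.

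## 1. Introduction

In privacy amplification [1], Alice and Bob apply a function to a shared string $X^n$. They want the result to be uniform and independent of the side information held by an eavesdropper, Eve. The key is weakly secure if its divergence from the ideal key is $o(n)$, and strongly secure if that divergence tends to zero. The variational distance criterion lies between the two.

A natural candidate for the function is the encoder of a Slepian-Wolf code designed for Eve's side information, since it keeps only what Eve lacks. At the compression limit this gives weak security, which is the conditional form of Han's folklore theorem [2]. Extending work of Hayashi [3], Watanabe, Matsumoto and Uyematsu [4] showed that it gives no more when $\sigma^2=\mathrm{Var}[\log P_{X|Z}(X|Z)]$ is positive. The error probability and the variational distance then have sum at least $1-o(1)$, and the divergence of a reliable code grows at least as $\sqrt n$. For $\sigma^2=0$ their lower bound on the sum is zero.

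For quantum side information, the expansions of Tomamichel and Hayashi [5] also exclude strongly secure encoders at positive variance. Second-order analysis does not settle the case of zero variance, where it leaves an undetermined $O(1)$ term even for classical sources (see [6]). One may therefore ask how far the hypothesis of [4] can be weakened, and whether a finer condition on the source is both necessary and sufficient.

In this paper we show that, for quantum side information, no such condition can be checked by an algorithm (Theorem 8 and Corollary 9). This holds for finite memoryless sources with matrix entries in $\mathbb Q(i)$, under both the divergence criterion and the variational distance criterion. The sources in the proof all have the same conditional information spectrum, a single point.

The closest earlier results concern nonlocal games. Slofstra [7] proved that the existence of a perfect commuting-operator strategy is undecidable. Fritz [8] deduced the same for the problem of labeling the vertices of a hypergraph with projections that sum to the identity on each edge. Bhattacharyya, Mehta and Zhao [9] obtained uncomputability for a restricted entanglement-assisted one-shot zero-error capacity.

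Those problems allow arbitrary quantum systems and arbitrary measurements for the encoding party. Here the encoder is a function of a classical string, and the only quantum system is Eve's. It has a fixed size per letter and is in a product state that nobody chooses. Our main task is therefore to construct an undecidable family of hypergraphs whose positive instances can be solved with product states on a bounded *average* number of sites. To our knowledge this construction, and the resulting theorem on memoryless sources, are new.

Several ideas are borrowed. Kochen-Specker sets were used for zero-error coding in [10], and entanglement-assisted source coding was studied in [11]. We use the Mermin-Peres square [12] and Minsky's counter machines [13]. Expressing a computation through commutation and conjugation relations follows [14], which builds on work of Kharlampovich. Placing longer computations on sparser sets is familiar from Robinson's tilings [15]. Our encoder uses source symbols as recoverable randomness, as in bits-back coding [16].

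Section 2 fixes notation. Section 3 gives a sufficient condition for security under the divergence criterion, and Section 4 gives a necessary condition under the variational distance criterion. Section 5 proves undecidability, and Section 6 concludes.

Quantum side information is essential to our construction. We make no undecidability claim for the classical sources of [4].

## 2. Preliminaries

### 2.1 Privacy Amplification

A *source* is a state
$$\rho_{XE}=\sum_{x\in\mathcal X}P_X(x)\,|x\rangle\langle x|\otimes\rho_x ,$$
where $\mathcal X$ is finite and Eve's system $E$ is finite dimensional. It is *classical* if the $\rho_x$ are diagonal in a common basis, and we then write $Z$ for $E$. In a product of sources, Alice holds all the letters and Eve holds all the side information.

Let $S_n=\phi_n(X^n)\in\{1,\dots,M_n\}$ be computed from $n$ independent copies, and let $\pi_n$ be the uniform state on the key alphabet. Put
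$$\Delta(\phi_n)=\tfrac12\|\rho_{S_nE^n}-\pi_n\otimes\rho_E^{\otimes n}\|_1,\qquad D(\phi_n)=D(\rho_{S_nE^n}\,\|\,\pi_n\otimes\rho_E^{\otimes n}).$$
The *variational distance criterion* is $\Delta(\phi_n)\to0$, and the *divergence criterion* is $D(\phi_n)\to0$. Logarithms are natural, so Pinsker's inequality reads $D\ge2\Delta^2$.

### 2.2 Privacy Amplification by a Slepian-Wolf Encoder

A code $\Phi_n$ consists of an encoder $\phi_n$ and a measurement on $S_nE^n$ with outcome $\hat X^n$. Its error probability and symbol error rate are
$$\varepsilon(\Phi_n)=\Pr\{\hat X^n\ne X^n\},\qquad \bar\varepsilon(\Phi_n)=\frac1n\sum_{t=1}^n\Pr\{\hat X_t\neq X_t\}\le\varepsilon(\Phi_n).$$
The compression limit is $H(X|E)$ [17].

**Definition 1.** A source *admits a strongly secure encoder* if some sequence of codes with deterministic encoders has $\varepsilon(\Phi_n)\to0$ and $D(\phi_n)\to0$. We also define
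$$\delta^*(\rho)=\inf\,[\bar\varepsilon(\Phi_n)+\Delta(\phi_n)],$$
where the infimum is over all $n$, all $M_n$ and all codes, including those whose encoders use private randomness. ∎

If $\delta^*(\rho)>0$, no sequence of reliable codes meets either security criterion, whatever its rate.

### 2.3 Sources Defined by Hypergraphs

A *weighted hypergraph* $\mathcal H$ has a finite vertex set $\mathcal V$, a family $\mathcal Z$ of edges covering $\mathcal V$, and weights $w_v=a_v/k$ that sum to one on each edge. Here $k$ and the $a_v$ are positive integers. It defines a classical source $P_{\mathcal H}$. The variable $Z$ is uniform on $\mathcal Z$, and given $Z=z$ the letter $X$ is uniform on the $k$-element set
$$\mathcal A_z=\{(v,i):v\in z,\ 1\le i\le a_v\}.$$

Let $\Gamma$ be the two-qubit Clifford group modulo phases, which is finite. Let $\mathcal S=\Gamma|00\rangle$ be the set of two-qubit stabilizer states. Any commuting set of two-qubit Pauli operators has a joint eigenbasis contained in $\mathcal S$.

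Put $\Theta=\{0,1\}^2$. In the source $\kappa$, Alice's letter $(h,\theta)$ is uniform on $\Gamma\times\Theta$ and Eve holds $h|00\rangle$. We call Eve's pair of qubits a *site*. Its average state is $I/4$, because $\Gamma$ contains the Pauli group.

For $P_{\mathcal H}\otimes\kappa^{\otimes C}$, the state $\rho_{XE}$ is proportional to a projection and $\rho_E$ is maximally mixed. Hence the conditional information variance is zero, and
$$H(X|E)=\log k+C\log|\Gamma|. \tag{1}$$

## 3. Divergence Criterion

### 3.1 Statement of Result

A *word* is a nonempty finite sequence $y$ of elements of $\mathcal S$, with length $|y|$. Two words are *orthogonal* if their entries are orthogonal at some position that both have.

**Definition 2.** A *product solution* of $\mathcal H$ assigns a set $Y_v$ of words to each vertex so that:

1. for each edge $z$, distinct pairs $(v,y)$ with $v\in z$ and $y\in Y_v$ have orthogonal words;
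2. $\sum_{y\in Y_v}4^{-|y|}=w_v$ for each $v$.

On each edge, $(v,y)\mapsto4^{-|y|}$ is then a probability distribution. The solution has *cost below $C$* if, under each of these distributions, $|y|$ has mean less than $C$ and a finite exponential moment of some positive order. ∎

**Theorem 3.** Suppose that $\mathcal H$ has a product solution of cost below an integer $C$. Then $P_{\mathcal H}\otimes\kappa^{\otimes C}$ has codes with deterministic encoders such that $\log M_n=nH(X|E)$ and, for some $K>0$,
$$\varepsilon(\Phi_n)\le e^{-Kn},\qquad\Delta(\phi_n)\le e^{-Kn},\qquad D(\phi_n)=O(ne^{-Kn}).$$
∎

**Remark 4.** The mechanism is easiest to see when the vertices are stabilizer states and the edges are orthonormal bases. For each $u\in\mathcal S$, fix $\gamma(u)\in\Gamma$ with $\gamma(u)|00\rangle=u$. Given $v$ and $(h,\theta)$, Alice outputs $g=h\gamma(v)^{-1}$ and $\theta$. Eve's site is then in the state $gv$. For given $g$ and $z$, the four possible states are orthogonal and average to $I/4$. Thus $\varepsilon=D=0$ already for $n=C=1$. ∎

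### 3.2 Proof of Theorem 3

We use the following form of Kraft's construction.

**Lemma 5.** For each vertex $v$, one can assign to every $(y,b)\in Y_v\times\{1,\dots,k\}$ a codeword in $\{1,\dots,a_v\}\times\Theta^{|y|}$ so that the corresponding cylinders are disjoint and cover $\{1,\dots,a_v\}\times\Theta^{\mathbb N}$ up to a null set. ∎

*Proof.* List the pairs in order of nondecreasing $|y|$. Starting at $0$, give them consecutive intervals of length $4^{-|y|}$. The total length is $kw_v=a_v$. Each interval starts at a multiple of its own length, so it is specified by an integer part and $|y|$ digits in base four. These form the codeword. □

*Proof of Theorem 3.* Put $N=Cn$. Alice holds $(v_t,i_t)$ for $t\le n$ and $(h_j,\theta_j)$ for $j\le N$.

*Encoder.* For $t=1,\dots,n$ in turn, read unused symbols of $\theta_1\theta_2\cdots$ until, together with $i_t$, they form a codeword for $v_t$. This yields a pair $(y_t,b_t)$ and uses $|y_t|$ symbols. If the symbols run out, the encoder *fails* and outputs a fixed key.

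Otherwise, let $u\in\mathcal S^N$ be the concatenation of $y_1,\dots,y_n$ and the basis states $|\theta_j\rangle$ of the unread symbols. With $\gamma$ as in Remark 4, output
$$S_n=(b_1,\dots,b_n,g_1,\dots,g_N),\qquad g_j=h_j\gamma(u_j)^{-1}.$$
Then $M_n=k^n|\Gamma|^N$, which equals $e^{nH(X|E)}$ by (1). Eve's sites are in the state $g|u\rangle$, where $g=g_1\otimes\cdots\otimes g_N$.

*Failure probability.* Extend $\theta$ to an infinite uniform sequence. Given $z^n$ and the previous steps, step $t$ yields $(v,y,b)$ with probability $4^{-|y|}/k$, for $v\in z_t$ and $y\in Y_v$. Thus $(v_t,y_t)$ has the distribution in Definition 2.

There are finitely many edges. Hence there are $s,K>0$ such that $\mathbb E\,e^{s(|y|-C)}\le e^{-K}$ on every edge. By Markov's inequality, the failure probability satisfies
$$\eta_n=\Pr\Big\{\sum_t|y_t|>Cn\Big\}\le e^{-Kn}.$$

*Reliability.* Fix $z^n$. A *parse* consists of pairs $(v_t,y_t)$ with $v_t\in z_t$, $y_t\in Y_{v_t}$ and $\sum_t|y_t|\le N$, together with a tail of $N-\sum_t|y_t|$ symbols of $\Theta$. Each parse determines a vector $|u\rangle$.

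Distinct parses give orthogonal vectors. If their pairs first differ at step $t$, the two words $y_t$ start at the same site and are orthogonal. If all pairs agree, the tails are distinct basis states.

The nonfailing source strings compatible with $z^n$ correspond bijectively to all pairs (key, parse). Indeed, $(v_t,y_t,b_t)$ determines $i_t$ and the symbols read at step $t$, and $h_j=g_j\gamma(u_j)$. Conversely, the string built in this way from any key and parse is encoded to that key with that parse, by the disjointness in Lemma 5.

The decoder applies $g^{-1}$, measures the parse, and inverts the bijection. Therefore $\varepsilon(\Phi_n)\le\eta_n$.

*Security.* Given $z^n$, each compatible source string has probability $k^{-n}(4|\Gamma|)^{-N}=4^{-N}/M_n$. Let $\Pi_{z^n}$ project onto the span of the parse vectors. By the bijection, the nonfailing strings contribute to $\rho_{S_nE^n}$ the operator
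$$\rho'=\frac{1}{M_n|\mathcal Z|^n4^N}\sum_{b,g,z^n}|b,g\rangle\langle b,g|\otimes|z^n\rangle\langle z^n|\otimes g\Pi_{z^n}g^\dagger .$$
The ideal state is maximally mixed in dimension $d_n=M_n|\mathcal Z|^n4^N$. Both the actual and the ideal state dominate $\rho'$, whose trace is $1-\eta_n$. This gives $\Delta(\phi_n)\le\eta_n$.

Splitting the actual state into its nonfailing and failing parts and using convexity, we also obtain
$$D(\phi_n)\le(1-\eta_n)\log\frac1{1-\eta_n}+\eta_n\log d_n\le\eta_n(1+\log d_n).$$
Since $\log d_n=O(n)$, the theorem follows. □

## 4. Variational Distance Criterion

### 4.1 Statement of Result

**Definition 6.** An *operator solution* of $\mathcal H$ is a family of nonzero projections $Q_v$ on a Hilbert space, possibly infinite dimensional, with $\sum_{v\in z}Q_v=I$ for every edge $z$. ∎

**Theorem 7.** If $\delta^*(P_{\mathcal H}\otimes\rho)=0$ for some source $\rho$, then $\mathcal H$ has an operator solution. If $\rho$ is classical, the solution can be taken commutative. ∎

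### 4.2 Proof of Theorem 7

We use standard facts about supports [18, Chapter III]. A state $\omega$ on a C\*-algebra $\mathfrak A$ extends uniquely to a normal state on the von Neumann algebra $\mathfrak A^{**}$, where it has a nonzero support projection $Q$. For $T\ge0$, we have $\omega(T)=0$ if and only if $TQ=0$. The support of a finite sum of states is the join of their supports.

Consider a code with $\bar\varepsilon+\Delta\le\eta$. Choose a coordinate whose error probability is at most $\eta$, and let $(X,Z)$ be its $P_{\mathcal H}$ component. Let $B$ consist of the key and all of Eve's information except this $Z$.

The other components of the source and the encoder's randomness are independent of $(X,Z)$. Hence the state $\omega_x$ of $B$ given $X=x$ and $Z=z$ does not depend on $z$. In the ideal state, $B$ is independent of $Z$; call its state $\omega$. Since $Z$ is uniform,
$$\Big\|\frac1k\sum_{x\in\mathcal A_z}\omega_x-\omega\Big\|_1\le2|\mathcal Z|\eta\qquad(z\in\mathcal Z). \tag{2}$$
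For each $z$, the decoder gives a measurement $\{\Lambda^z_x\}_x$ on $B$ with
$$\mathrm{Tr}\,\omega_x\Lambda_x^z\ge1-k|\mathcal Z|\eta\qquad(x\in\mathcal A_z). \tag{3}$$

Now take a sequence of codes with $\eta\to0$. Let $\mathfrak A$ be the C\*-algebra of bounded sequences of operators on the corresponding systems $B$. Limits along a free ultrafilter define states on $\mathfrak A$, again written $\omega_x$ and $\omega$. The measurements define elements $\Lambda_x^z\in\mathfrak A$ between $0$ and $I$. By (2) and (3),
$$\sum_{x\in\mathcal A_z}\omega_x=k\omega,\qquad\omega_x(\Lambda^z_x)=1,\qquad\omega_{x'}(\Lambda^z_x)=0$$
for distinct $x,x'\in\mathcal A_z$.

Let $Q_x$ and $Q$ be the supports of $\omega_x$ and $\omega$. The last two identities give $\Lambda_x^zQ_x=Q_x$ and $\Lambda_x^zQ_{x'}=0$. Therefore $Q_{x'}Q_x=Q_{x'}\Lambda_x^zQ_x=0$. The first identity now gives $\sum_{x\in\mathcal A_z}Q_x=Q$. Thus the projections $Q_v=\sum_iQ_{(v,i)}$ form an operator solution on the range of $Q$.

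If $\rho$ is classical, we may use diagonal operators throughout, and $\mathfrak A^{**}$ is commutative. □

## 5. Undecidability

### 5.1 Statement of Results

A two-counter machine has two registers, initially zero, and finitely many instructions. An instruction increments a register, or branches on whether a register is zero and decrements it if not, or halts. Whether such a machine halts is undecidable [13, Chapter 14].

**Theorem 8.** From a two-counter machine $\mathsf M$ one can compute a weighted hypergraph $\mathcal H$ with $k=180$ such that the source $\rho_{\mathsf M}=P_{\mathcal H}\otimes\kappa^{\otimes42}$ has the following properties.

(a) If $\mathsf M$ does not halt, there are codes with deterministic encoders and $\log M_n=nH(X|E)$ for which $\varepsilon(\Phi_n)$, $\Delta(\phi_n)$ and $D(\phi_n)$ decay exponentially.

(b) If $\mathsf M$ halts, then $\delta^*(\rho_{\mathsf M})>0$.

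(c) In both cases, $\delta^*(P_{\mathcal H}\otimes\rho)>0$ for every classical source $\rho$. ∎

By (1), $H(X|E)$ does not depend on $\mathsf M$. Parts (a) and (c) also show that a classical source with no secure encoder can acquire one when an independent source with quantum side information is attached.

**Corollary 9.** For sources given by matrices with entries in $\mathbb Q(i)$, the following hold.

1. It is undecidable whether a source admits a strongly secure encoder. This remains true with the variational distance criterion, with randomized encoders, or with $\bar\varepsilon$ in place of $\varepsilon$.
2. No algorithm assigns to every source a rational $\delta>0$ such that $\delta^*(\rho)>0$ implies $\delta^*(\rho)\ge\delta$.
3. Some source admits a strongly secure encoder although no deterministic code of any length has $\varepsilon=\Delta=0$. ∎

To prove the theorem, we simulate $\mathsf M$ with counters stored in an infinite string of random bits. Each counter has a finite capacity, which can be doubled whenever the counter is zero. Large capacities are rare, so only boundedly many bits must be inspected on average.

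### 5.2 Simulation of the Machine

Let $\Omega$ be the space of binary sequences with the uniform measure. Its coordinates are named, in order,
$$r_0,\ d,\ m_1^{(1)},p_1^{(1)},m_1^{(2)},p_1^{(2)},\ m_2^{(1)},p_2^{(1)},m_2^{(2)},p_2^{(2)},\ \dots$$
The superscript indicates the counter and is omitted when we discuss a single counter.

The *level* $\ell$ of a counter is the least $i$ with $m_i=1$. We discard the null set where a level is undefined. The *position* is $(p_1,\dots,p_\ell)$. For each $\ell$, number the positions $0,\dots,2^\ell-1$ by a cyclic Gray code that starts at the all-zero string. The number of the position is the *value* of the counter.

A *move* is an involution $\mu$ of $\Omega$ that flips exactly one coordinate $j_\mu(\omega)$ of each point $\omega$. Necessarily $j_\mu(\mu\omega)=j_\mu(\omega)$. Each counter has six moves.

- $\alpha$ exchanges the values $2i$ and $2i+1$, and $\beta$ exchanges $2i+1$ and $2i+2$ modulo $2^\ell$.
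- $\mu_1$ flips $m_{\ell+1}$, and $\mu_2$ flips $p_{\ell+1}$.
- $\mu_3$ pairs each point of odd level $\ell$ satisfying $(m_{\ell+1},p_{\ell+1})=(1,0)$ with the point of level $\ell+1$ obtained by flipping $m_\ell$. On points left unpaired it flips the dummy bit $d$.
- $\mu_4$ is defined like $\mu_3$, with even $\ell$.

Each counter also has four *tests*. These are functions equal to $+1$ when the indicated condition holds and $-1$ otherwise:
$$e:\ \text{the value is }0,\qquad f_1:\ m_{\ell+1}=1,\qquad f_2:\ p_{\ell+1}=0,\qquad f_3:\ \ell\text{ is odd}.$$
The moves $\mu_1,\dots,\mu_4$ preserve $e$.

To *enlarge* a counter, perform these three steps.

1. Apply $\mu_1$ if $f_1=-1$.
2. Apply $\mu_2$ if $f_2=-1$.
3. Apply $\mu_3$ if $f_3=+1$, and $\mu_4$ otherwise.

This raises the level by one and appends a zero to the position.

We now write a finite program. Each line either performs a test and branches, or applies a move and goes to a next line. There are two terminal lines, *halt* and *idle*, and no line is its own successor.

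The program keeps the parities of the two values in its control state, so it can increment or decrement with $\alpha$ or $\beta$. After every increment it tests $e$, and goes to *halt* if the value is zero. We call this an *overflow*.

From the line *start*, the program tests that both values are zero and goes to *idle* if not. It then increments counter 1. From now on, register contents $(a,b)$ of $\mathsf M$ are represented by the value $2^a3^b$ of counter 1. Each instruction of $\mathsf M$ is simulated by the following round.

1. Enlarge counter 2 twice. Transfer the value of counter 1 to counter 2, recording it modulo 6 in the control state. The residue tells which registers of $\mathsf M$ are zero.
2. Enlarge counter 1 twice. Transfer the value back, multiplied by $2$, $3$, $1$, $1/2$ or $1/3$ as the instruction requires.

If $\mathsf M$ halts, the program goes to *halt*. In this simulation only zero counters are enlarged and only positive values are decremented.

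Put $\lambda(\omega)=6+4\max(\ell^{(1)},\ell^{(2)})$. The first $\lambda(\omega)$ coordinates are $r_0$, $d$ and all counter bits of index at most $\max(\ell^{(1)},\ell^{(2)})+1$. Call a function on $\Omega$ *local* if its value at each $\omega$ is determined by these coordinates. The tests, the functions $j_\mu$ and $\lambda$ itself are local, and $j_\mu\le\lambda$.

**Lemma 10.** For each line $q$, the event that the run from $(q,\omega)$ reaches *halt* is local. If $\mathsf M$ does not halt, no run from *start* reaches *halt*. ∎

*Proof.* The moves $\alpha,\beta$, the test $e$ and a complete enlargement act on levels and positions in a way that depends only on levels and positions. If $q$ lies inside an enlargement, the rest of that enlargement produces a level and position determined by the bits of index at most $\ell+1$. This proves locality.

The initial increment cannot overflow, since $1<2^\ell$. In round $t$ the values are at most $3^t$, and a counter that is being incremented has level at least $2t+1$. No overflow occurs, so the simulation is faithful. □

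### 5.3 Construction of the Hypergraph

We first list relations among variables that stand for self-adjoint operators with square $I$. Write $[F=\sigma]=(I+\sigma F)/2$ for $\sigma=\pm1$. We say that $A$ and $B$ *agree on* $F=\sigma$ if both commute with $F$ and $A[F=\sigma]=B[F=\sigma]$.

There is a variable for each test, a variable $r$, a variable $A_q$ for each line $q$, and two variables $B_q^{\pm}$ for each move line. Each move $\mu$ has a $3\times3$ array of variables, whose $(1,1)$ and $(2,2)$ entries are called $s_\mu$ and $c_\mu$. The *operations* of a counter are its tests and its variables $s_\mu$.

- **(R1)** In each array, the entries of any row or column commute. Their product is $-I$ for the third column and $I$ for the other five.
- **(R2)** Each operation of a counter commutes with $s_\alpha$, $s_\beta$ and $e$ of the other counter. The operations $s_{\mu_1},\dots,s_{\mu_4},f_1,f_2,f_3$ commute with $e$ of their own counter.
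- **(R3)** The variable $r$ commutes with every operation. Moreover $A_{\rm start}=r$ and $A_{\rm halt}=-r$.
- **(R4)** If $q$ tests $F$ and goes to $q'$ on outcome $\sigma$, then $A_q$ and $A_{q'}$ agree on $F=\sigma$.
- **(R5)** If $q$ applies $\mu$ and goes to $q'$, then for each $\sigma$ the variable $B_q^\sigma$ commutes with $s_\mu$, agrees with $A_q$ on $c_\mu=\sigma$, and agrees with $A_{q'}$ on $c_\mu=-\sigma$.

A *context* is a single variable, a row or column in (R1), or a pair required to commute in (R2)–(R5). We give each context a probability distribution on its sign assignments.

- Single variables are unbiased, except that $\Pr\{e=1\}=1/3$ and $\Pr\{f_3=1\}=2/3$.
- The members of a pair are independent with these marginals, except that $\Pr\{e=1,f_3=1\}=4/15$ for two tests of the same counter.
- A row or column is uniform on the four assignments with the prescribed product.

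The vertices of $\mathcal H$ are the pairs (context, assignment) of positive probability, with that probability as weight. All weights are multiples of $1/180$. The vertices of each context form an edge.

The remaining edges express equalities between an event $U$ of one context and an event $U'$ of another. For each such equality, we add the edge consisting of the vertices in $U$ and the vertices of the second context outside $U'$. The equalities are these:

- each value of a variable in its singleton context equals the corresponding event in every larger context containing it;
- $\{A_{\rm start}=1\}=\{r=1\}$ and $\{A_{\rm halt}=1\}=\{r=-1\}$;
- for each agreement, $\{F=\sigma,A=\sigma'\}=\{F=\sigma,B=\sigma'\}$ for both signs $\sigma'$.

Equated events have equal probabilities, so every edge has weight one. The hypergraph is computable from $\mathsf M$.

An operator solution of $\mathcal H$ gives a projective measurement for each context, and equated events receive equal projections. It therefore gives operators satisfying (R1)–(R5). Conversely, suppose that operators satisfy (R1)–(R5). Then the joint spectral projections attached to the vertices sum to $I$ on every edge.

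### 5.4 Proof of Theorem 8

We need one lemma for each behavior of the machine.

**Lemma 11.** The hypergraph $\mathcal H$ has no commutative operator solution. If $\mathsf M$ halts, it has no operator solution at all. ∎

*Proof.* Take an operator solution. In the array of a move $\mu$, write $s=s_\mu$ and $c=c_\mu$, and let $a$ and $b$ be the $(1,2)$ and $(2,1)$ entries. Computing the $(3,3)$ entry from its row and from its column gives $(bs)(ca)=-(bc)(sa)$. Hence
$$s_\mu c_\mu=-c_\mu s_\mu, \tag{4}$$
which proves the first assertion.

For a move line $q$ with successor $q'$, (R5) and (4) give
$$s_\mu A_q[c_\mu=\sigma]=s_\mu B_q^\sigma[c_\mu=\sigma]=B_q^\sigma[c_\mu=-\sigma]s_\mu=A_{q'}s_\mu[c_\mu=\sigma].$$
Summing over $\sigma$ yields $s_\mu A_q=A_{q'}s_\mu$. For a branch of a test line, (R4) gives $[F=\sigma]A_q=A_{q'}[F=\sigma]$.

Consider any path from *start* to *halt* in the flow graph of the program. Let $T$ be the composition of the operators $s_\mu$ and $[F=\sigma]$ along it. The preceding identities give $TA_{\rm start}=A_{\rm halt}T$. By (R3), $rT=Tr=-rT$. Thus
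$$T=0\quad\text{for every path from start to halt}. \tag{5}$$

Suppose that $\mathsf M$ halts. We construct a path contradicting (5). For each counter, define subspaces
$$\mathcal K_0=\operatorname{ran}[e=1],\qquad\mathcal K_{i+1}=(s_{(i)}\mathcal K_i)\cap\operatorname{ran}[e=-1],$$
where $s_{(i)}$ is $s_\alpha$ for even $i$ and $s_\beta$ for odd $i$. By (R2) and induction on $i$, every operation of the other counter preserves each $\mathcal K_i$.

The vertex $\{e^{(1)}=1,e^{(2)}=1\}$ has a nonzero projection. Choose a nonzero vector $\xi$ in its range. We follow the simulation and apply the corresponding operators to $\xi$. We maintain that $\xi$ is a nonzero element of $\mathcal K_i^{(1)}\cap\mathcal K_j^{(2)}$, where $i,j$ are the intended values of the counters.

- At a zero test, $\xi$ lies entirely in the correct branch.
- A decrement maps $\mathcal K_{i+1}$ into $\mathcal K_i$, because $s_{(i)}^2=I$.
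- After an increment, if $[e=1]s_{(i)}\xi\neq0$, we take the overflow branch and reach *halt* with a nonzero vector. Otherwise $s_{(i)}\xi\in\mathcal K_{i+1}$, and we continue.
- During an enlargement, we take at each test a branch on which $\xi$ has a nonzero component. The enlarged counter has value zero, and all the operators used preserve its $\mathcal K_0$ by (R2).

Since $\mathsf M$ halts, we reach *halt* after finitely many steps with a nonzero vector. This contradicts (5). □

**Lemma 12.** If $\mathsf M$ does not halt, then $\mathcal H$ has a product solution of cost below $42$. ∎

*Proof.* Take one site for each coordinate of $\Omega$. Let $(\mathcal R,\tau)$ be the infinite tensor product of their $4\times4$ matrix algebras with respect to the normalized trace, that is, the hyperfinite II$_1$ factor. The diagonal operators on the first qubits of the sites generate a copy of $L^\infty(\Omega)$, on which $\tau$ is expectation.

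For a move $\mu$ and a $4\times4$ matrix $P$, define
$$P^\mu=\sum_j\mathbf 1\{j_\mu=j\}\,P_j,$$
where $P_j$ acts on site $j$. The sets $\{j_\mu=j\}$ partition $\Omega$. The $j$th set is invariant under flipping coordinate $j$, so its indicator commutes with $P_j$. Hence $P\mapsto P^\mu$ is a unital \*-homomorphism.

Assign to the array of $\mu$ the image under this map of the Mermin-Peres square
$$\begin{matrix}\mathsf X\otimes I&I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\ I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\ \mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf Y\otimes\mathsf Y\end{matrix}$$
of Pauli operators. This satisfies (R1). We have $s_\mu Fs_\mu=F\circ\mu$ for $F\in L^\infty(\Omega)$. The operator $c_\mu$ is the local function giving the sign of the bit that $\mu$ flips.

Assign to each test its function on $\Omega$. The first part of (R2) holds because the operators involved act on disjoint sets of sites. The second holds because functions commute and $\mu_1,\dots,\mu_4$ preserve $e$.

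Put $r=(-1)^{r_0}$ and
$$A_q(\omega)=\begin{cases}-r(\omega)&\text{if the run from }(q,\omega)\text{ reaches halt},\\ \phantom{-}r(\omega)&\text{otherwise.}\end{cases}$$
No operation involves $r_0$. By Lemma 10, each $A_q$ is local and (R3) holds. The value $A_q(\omega)$ is constant along runs. This gives (R4), and it gives $A_q=A_{q'}\circ\mu$ on move lines.

Finally, let $B_q^\sigma$ equal $A_q$ where $c_\mu=\sigma$ and $A_{q'}$ elsewhere. This function is local. It is $\mu$-invariant because $\mu$ reverses $c_\mu$. Thus (R5) holds.

Let $Q_v$ be the joint spectral projection of the vertex $v$. These projections sum to $I$ on every edge. Appendix A shows that $\tau(Q_v)=w_v$. Appendix B writes each $Q_v$ as an orthogonal sum
$$Q_v=\sum_{y\in Y_v}|y\rangle\langle y|\otimes I, \tag{6}$$
where $y$ occupies the first $|y|$ sites. It also shows that, within one context, the length $|y|$ under the weights $4^{-|y|}$ is stochastically at most $10+4\max(\ell^{(1)},\ell^{(2)})$.

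Two summands of the form in (6) are orthogonal exactly when their words are, and each has trace $4^{-|y|}$. Hence the sets $Y_v$ form a product solution.

The levels are independent, with $\Pr\{\ell=i\}=2^{-i}$. Their maximum has mean $8/3$ and an exponential tail. An edge contains vertices from at most two contexts. Its word length therefore has an exponential tail and mean at most $2(10+32/3)<42$. □

*Proof of Theorem 8.* Lemma 12 and Theorem 3 give (a). Lemma 11 and Theorem 7 give (b) and (c). □

### 5.5 Proof of Corollary 9

The entries of $\rho_{\mathsf M}$ lie in $\mathbb Q(i)$ and are computable from $\mathsf M$. By Theorem 8, each version of the property in the first assertion holds for $\rho_{\mathsf M}$ exactly when $\mathsf M$ does not halt. This proves that assertion.

For the others, recall that the nonhalting machines are not recursively enumerable. Suppose that an algorithm as in the second assertion returns $\delta$ for $\rho_{\mathsf M}$. Search through all deterministic codes with measurements over $\mathbb Q(i)$ for one with $\varepsilon+\Delta<\delta$, computing this sum to increasing precision. The codes of Theorem 3 are among those searched. The search therefore ends exactly when $\mathsf M$ does not halt, a contradiction.

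For a given deterministic encoder, one can decide whether $\varepsilon=\Delta=0$ is attainable. Zero error means that the states within each bin have mutually orthogonal supports, and $\Delta=0$ is an equality of matrices. By Theorem 8(b), no halting machine yields such a code. If every nonhalting machine did, searching for the code would enumerate the nonhalting machines. Hence some nonhalting machine gives the source required in the third assertion. □

## 6. Conclusion

Positive conditional information variance is an easily checked reason why a Slepian-Wolf encoder cannot be strongly secure. We have shown that, for quantum side information, no decidable condition covers all the sources for which this happens. Among sources with the same one-point information spectrum, exponentially good codes exist for some and a constant gap remains for others, and telling the two kinds apart is at least as hard as the halting problem.

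For halting machines we proved only that the gap is positive. We do not know whether vanishing error forces $\Delta(\phi_n)\to1$ for these sources, as it does in [4] at positive variance.

## Appendix A: Traces of the Projections

We check that $\tau$ gives each context the distribution prescribed in Section 5.3.

For a nonidentity Pauli operator $P$, we have $\tau(P^\mu)=\sum_j\Pr\{j_\mu=j\}\,\tau(P_j)=0$. Hence the entries of the arrays are unbiased, and each row or column is uniform on its four allowed assignments.

For one counter,
$$\Pr\{e=1\}=\sum_{\ell\ge1}4^{-\ell}=\frac13,\qquad\Pr\{f_3=1\}=\frac23,\qquad\Pr\{e=f_3=1\}=\sum_{\ell\text{ odd}}4^{-\ell}=\frac4{15}.$$
The tests $f_1$ and $f_2$ read fair bits independent of the level and position. Tests of different counters are independent.

For each remaining pair $F,G$, it suffices to show $\tau(F)=\tau(FG)=0$, since uncorrelated sign variables are independent. There are two cases.

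- One member $F$ is $r$, $A_q$ or $B_q^\sigma$. Conjugation by the flip of $r_0$ negates $F$ and fixes the other member, so both traces vanish.
- One member is $F=s_\mu$, and $G$ is a test or an operator $s_{\mu'}$ of the other counter. Then $FG$ is a sum of functions on $\Omega$ multiplied by flips of one or two distinct coordinates. Its trace is zero.

## Appendix B: Proof of Eq. (6)

Fix a context. Call a move *active* if the context contains an entry of its array other than $c_\mu$. There are at most two active moves. If there are two, they belong to different counters and one of them is $\alpha$ or $\beta$. In that case they commute, they flip different coordinates, and neither changes the coordinate selected by the other.

Every variable of the context outside the arrays of the active moves is a local function. It is invariant under the active moves, because it commutes with the corresponding $s_\mu$.

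Let $\lambda^*(\omega)$ be the maximum of $\lambda$ over the orbit of $\omega$ under the active moves. Each level changes by at most one on this orbit, so
$$\lambda^*\le\lambda+4=10+4\max(\ell^{(1)},\ell^{(2)}).$$

Suppose that $\omega'$ agrees with $\omega$ in the first $\lambda^*(\omega)$ coordinates. By locality of the $j_\mu$, corresponding points of their orbits also agree in those coordinates. Hence $\lambda^*(\omega')=\lambda^*(\omega)$. The cylinders of length $\lambda^*$ therefore partition $\Omega$, and the active moves permute them.

Call the union of an orbit of these cylinders a *cell*. A cell fixes the first $\lambda^*$ coordinates, except for one free coordinate $j_\mu$ for each active move. On the range of its indicator, every variable of the context acts as a constant sign or as a Pauli operator on a free site. Pauli operators that occur on the same site commute.

At each free site, choose a basis in $\mathcal S$ that diagonalizes those Pauli operators. At each other site up to $\lambda^*$, take the two computational basis states whose first qubit has the prescribed value. The products of these choices are mutually orthogonal words of length $\lambda^*$. Their projections sum to the indicator of the cell, and each lies under a single $Q_v$.

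Collecting the words from all cells gives (6). The words of length $m$ in the context have total weight $\Pr\{\lambda^*=m\}$, which gives the stated bound on their length. □
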